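# Sharp Rates for the Spectral Bundle Method with Bounds without Dual Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral bundle method of Helmberg and Kiwiel solves fixed-trace semidefinite programs with inequality constraints by minimizing an eigenvalue function. Its iterates converge if a minimizer exists and tend to infinity otherwise. The known rates cover only the first case. We analyze the method, with constant weight, on all instances, allowing a single multiplier update per iteration and inexact null steps. If the primal problem is feasible with singularity degree $d$, then at iteration $k$ the primal and dual objective errors are $O(k^{-1/(2^{d+2}-1)})$ and the primal residual is $O(k^{-2^d/(2^{d+2}-1)})$. For every $d\ge1$, these orders are attained on some instance by an admissible choice of models. If a minimizer exists, all three errors are $o(k^{-1/3})$. If none exists, we determine the leading terms of the dual iterates and their values as functions of the number of descent steps.

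**Key Words.** Eigenvalue optimization, semidefinite programming, proximal bundle method, convergence rates, singularity degree.

**MSC 2020.** 90C22, 90C25; Secondary 65K05, 90C06.

## 1 Introduction

Semidefinite relaxations of combinatorial problems usually have fixed trace, but they often have no strictly feasible point. Graph equipartition is a standard example. To state the problem, let $\mathcal S^n$ be the space of symmetric matrices of order $n$, and let $\mathcal W:=\{W\succeq0:\operatorname{tr}W=1\}$. The data are $C\in\mathcal S^n$, $b\in\mathbb R^m$, a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, and a set $\mathcal I\subset\{1,\dots,m\}$ of inequalities with complement $\bar{\mathcal I}$. The primal problem is

$$
\text{(P)}\qquad \max\ \langle C,W\rangle\quad\text{s.t.}\quad \mathcal A_{\bar{\mathcal I}}W=b_{\bar{\mathcal I}},\quad \mathcal A_{\mathcal I}W\le b_{\mathcal I},\quad W\in\mathcal W .
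$$

With $Y:=\{y:y_{\mathcal I}\ge0\}$ and its indicator function $\imath_Y$, the dual problem is

$$
f^*:=\inf_y\ \big\{f(y):=\lambda_{\max}(C-\mathcal A^Ty)+\langle b,y\rangle+\imath_Y(y)\big\}.
$$

Since $\mathcal W$ is compact, $f^*$ is the optimal value of (P), and $f^*=-\infty$ exactly when (P) is infeasible [21, Cor. 37.3.2]. We measure infeasibility by the *residual*

$$
\rho(W):=\operatorname{dist}(b-\mathcal AW,Y^*),\qquad Y^*:=\{\eta:\eta_{\mathcal I}\ge0,\ \eta_{\bar{\mathcal I}}=0\}.
$$

The spectral bundle method was introduced by Helmberg and Rendl [13] for $\mathcal I=\emptyset$ and extended to inequalities by Helmberg and Kiwiel [12]. It generates dual iterates $\hat y^k$ and primal matrices $W^k$. The main result of [12], Thm 3.6, gives $f(\hat y^k)\downarrow f^*$ together with an alternative: $\hat y^k$ converges to a minimizer, or there is no minimizer and $\|\hat y^k\|\to\infty$. A qualitative primal convergence result appears in [11].

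Rates are available for the first alternative. Kiwiel [15] proved that proximal bundle methods reach accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. Adapting the weight or the descent test to $\varepsilon$ gives $O(\varepsilon^{-2})$ [5, 16, 18]. For the spectral method, Ding and Grimmer [6] obtain $O(\varepsilon^{-3})$ iterations for dual accuracy $\varepsilon$ and $O(\varepsilon^{-6})$ for primal accuracy $\varepsilon$, with faster rates under strict complementarity (see also [17]). Angell and McCallum [1] extend the sublinear bounds to inequalities when the subproblems are solved exactly. They state a primal bound of $O(\varepsilon^{-3})$ under Slater's condition and dual uniqueness. All these results assume that $f$ has a minimizer, which may fail once (P) is not strictly feasible.

In this paper we remove that assumption for the method of [12] with constant weight. For every feasible instance of singularity degree $d$ we prove

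$$
\begin{aligned}
f(\hat y^k)-f^*,\ \ |\langle C,W^k\rangle-f^*|&=O\big(k^{-1/(2^{d+2}-1)}\big),\\
\rho(W^k)&=O\big(k^{-2^d/(2^{d+2}-1)}\big).
\end{aligned}\tag{1.1}
$$

Here $k$ counts both null and descent steps, and the bounds hold along the whole sequence without averaging. The constants depend on the instance, the parameters and the initialization. For each $d\ge1$ we construct an instance and admissible models for which all three orders are exact. In particular, the residual is $o(k^{-1/4})$ on every feasible instance, and no larger exponent holds for all feasible instances and admissible models.

The bounds follow from a sharper form of the alternative (Thm 3.7). When a minimizer exists, all three errors are $o(k^{-1/3})$, so the general primal bound of [1, 6] improves from $O(\varepsilon^{-6})$ to $o(\varepsilon^{-3})$. When none exists, the iterate after $j$ descent steps with weight $u$ is $(j/u)^\gamma z+o(j^\gamma)$, where $\gamma$ and $z$ depend only on the instance.

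Limit directions of divergent trajectories have been studied for gradient flows of differentiable semialgebraic or definable functions [7, 9]. Ji, Dudík, Schapire and Telgarsky [14] compare divergent gradient descent with the regularization path, and we use that path for the same purpose.

Section 2 recalls the method, and §3 proves the rates. Their sharpness is shown in §4, and §5 collects some practical consequences. An appendix lists the notation.

## 2 The spectral bundle method with bounds

Each pair $(W,\eta)\in\mathcal W\times Y^*$ defines an affine minorant, or *cut*,

$$
f_{W,\eta}(y):=\langle C,W\rangle+\langle b-\eta-\mathcal AW,y\rangle ,
$$

and $f$ is the supremum of all cuts. Taking $\eta$ nearest to $b-\mathcal AW$ gives

$$
\langle C,W\rangle\le f(y)+\rho(W)\|y\|\qquad\forall\,W\in\mathcal W,\ y\in Y. \tag{2.1}
$$

For a center $\hat y^k$ and a weight $u>0$, the dual function of the bundle subproblem is

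$$
\psi_k(W,\eta):=f_{W,\eta}(\hat y^k)-\tfrac1{2u}\|\nabla f_{W,\eta}\|^2 .
$$

With $y=\hat y^k-\nabla f_{W,\eta}/u$, expanding the square yields

$$
\psi_k(W+\alpha(W'-W),\eta)=\psi_k(W,\eta)+\alpha\big[f_{W',\eta}(y)-f_{W,\eta}(y)\big]-\tfrac{\alpha^2}{2u}\|\mathcal A(W'-W)\|^2. \tag{2.2}
$$

The following is Algorithm 2.2 of [12] with zero stopping tolerance and the inexact null steps of [12, §4.1]. We allow any rule for the number of inner iterations.

**Algorithm 2.1**

Input: $y^0\in Y$, $u>0$, $0<\kappa\le\bar\kappa<1$.

*Step 0 (Initialization).* Put $k=0$, $\hat y^0=y^0$, $\eta^0=0$, and select a nonempty closed convex $\widehat{\mathcal W}^0\subset\mathcal W$.

*Step 1 (Trial point).* Starting with $\eta=\eta^k$, perform at least one and finitely many sweeps

$$
W\in\operatorname{Argmax}_{\widehat{\mathcal W}^k}\psi_k(\cdot,\eta),\qquad \eta=\operatorname{argmax}_{Y^*}\psi_k(W,\cdot).
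$$

Call the result $(W^{k+1},\eta^{k+1})$ and put

$$
\ell_k=f_{W^{k+1},\eta^{k+1}},\quad g^k=\nabla\ell_k,\quad y^{k+1}=\hat y^k-g^k/u,\quad \delta_k=f(\hat y^k)-\ell_k(y^{k+1}).
$$

Stop if $\delta_k=0$.

*Step 2 (Descent test).* Produce $W_S^{k+1}\in\mathcal W$ satisfying one of the following.

(a) $f(\hat y^k)-f_{W_S^{k+1},0}(y^{k+1})\le\bar\kappa\delta_k$. Then put $\hat y^{k+1}=\hat y^k$ (null step).

(b) $f_{W_S^{k+1},0}(y^{k+1})=f(y^{k+1})\le f(\hat y^k)-\kappa\delta_k$. Then put $\hat y^{k+1}=y^{k+1}$ (descent step).

*Step 3 (Model updating).* Select a closed convex $\widehat{\mathcal W}^{k+1}\subset\mathcal W$ containing $W^{k+1}$ and $W_S^{k+1}$. Replace $k$ by $k+1$ and return to Step 1.

**Remarks 2.2** (i) The maximization over $\eta$ ensures that $y^{k+1}\in Y$ and $\langle\eta^{k+1},y^{k+1}\rangle=0$ [12, (2.18)–(2.19)].

(ii) Let $e_k:=f(\hat y^k)-\ell_k(\hat y^k)\ge0$ and $G_k:=f(\hat y^k)-\psi_k(W^{k+1},\eta^{k+1})$. Then

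$$
\delta_k=e_k+\tfrac1u\|g^k\|^2,\qquad G_k=e_k+\tfrac1{2u}\|g^k\|^2,\qquad G_k\le\delta_k\le2G_k. \tag{2.3}
$$

The *predicted decrease* $\delta_k$ controls the dual and primal errors through

$$
f(\hat y^k)-f(y)\le e_k+\langle g^k,\hat y^k-y\rangle\qquad\forall y\in Y, \tag{2.4}
$$

$$
\rho(W^{k+1})\le\|g^k\|\le\sqrt{u\delta_k},\qquad \langle C,W^{k+1}\rangle=\ell_k(0)=f(\hat y^k)-e_k-\langle g^k,\hat y^k\rangle. \tag{2.5}
$$

If $\delta_k=0$, then $\hat y^k$ and $W^{k+1}$ are optimal. We therefore consider only infinite runs.

(iii) Let (P) be feasible, with feasible set $\mathcal F$, and write its slack variables as an additional diagonal block. The *singularity degree* $d$ is the least number of facial reduction steps after which the constraints are strictly feasible relative to the remaining face. Sturm's error bound ([22]; see also [8, Thm 4.5.1]) provides a constant $c$ such that

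$$
\operatorname{dist}(W,\mathcal F)\le c\,\rho(W)^{2^{-d}}\qquad\forall W\in\mathcal W. \tag{2.6}
$$

For positive quantities, $A\asymp B$ means that both $A/B$ and $B/A$ are eventually bounded, and $A\sim B$ means $A/B\to1$.

## 3 Convergence

We begin with the effect of one iteration. Part (a) below is the usual null step estimate [5, 15]. Its proof shows that one sweep and an inexact cut suffice. Fix $M>0$ with $\|\mathcal A(W-W')\|\le M$ for all $W,W'\in\mathcal W$.

**Lemma 3.1** (a) *If iteration $k$ is a null step, then*

$$
G_{k+1}\le G_k-\tfrac{1-\bar\kappa}2\,G_k\min\{1,(1-\bar\kappa)uG_k/M^2\}.
$$

(b) *If it is a descent step, then $G_{k+1}\le\frac32\delta_k$.*

**Proof.** The sweeps of iteration $k+1$ start from $\eta^{k+1}$ and never decrease $\psi_{k+1}$. Hence

$$
G_{k+1}\le f(\hat y^{k+1})-\psi_{k+1}(W,\eta^{k+1})\qquad\forall W\in\widehat{\mathcal W}^{k+1}.
$$

(a) Here $\psi_{k+1}=\psi_k$. Apply (2.2) to the segment from $W^{k+1}$ to $W_S^{k+1}$. By Rem. 2.2(i) and Step 2(a), the bracket is at least $(1-\bar\kappa)\delta_k\ge(1-\bar\kappa)G_k$. Take $\alpha=\min\{1,(1-\bar\kappa)uG_k/M^2\}$.

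(b) The choice $W=W^{k+1}$ gives

$$
G_{k+1}\le f(y^{k+1})-\ell_k(y^{k+1})+\tfrac1{2u}\|g^k\|^2\le(1-\kappa)\delta_k+\tfrac12\delta_k.\qquad\square
$$

Let $k_0<k_1<\dots$ be the descent iterations, and let $j(k)$ be the number of those preceding $k$. Put $x_0=y^0$, $x_{i+1}=y^{k_i+1}$ and $F_i=f(x_i)$, so that $\hat y^k=x_{j(k)}$. The descent test and $\ell_{k_i}\le f$ imply

$$
u\|x_{i+1}-x_i\|^2\le\delta_{k_i}\le(F_i-F_{i+1})/\kappa, \tag{3.1}
$$

$$
F_{i+1}-f(y)\le u\langle x_i-x_{i+1},x_{i+1}-y\rangle+\delta_{k_i}\qquad\forall y\in Y. \tag{3.2}
$$

The standard analysis takes a minimizer for $y$ in (3.2). We let $y$ move along an exact proximal sequence instead, in the spirit of the comparison arguments surveyed in [20]. Define the nonexpansive map $\operatorname{prox}(y):=\operatorname{argmin}\{f(\cdot)+\frac u2\|\cdot-y\|^2\}$. For $x\in Y$ and $N\ge1$, let

$$
\sigma_N(x):=\inf\Big\{\tfrac1u\|\nabla\ell\|^2+\tfrac2N[f(x)-\ell(x)]:\ \ell\le f\text{ affine}\Big\}.
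$$

This quantity is nonincreasing in $N$. It measures the squared slope of $f$ on the scale of $N$ steps. Part (b) of the next lemma is a discrete form of the regularizing estimate of Brézis [3]; cf. [10].

**Lemma 3.2** *Suppose $x_{i+N}$ exists, where $N\ge1$. Put $p_0=x_i$, $p_l=\operatorname{prox}(p_{l-1})$, $h_l=u(p_{l-1}-p_l)\in\partial f(p_l)$, and*

$$
B_l:=F_{i+l}-f(p_l)-\langle h_l,x_{i+l}-p_l\rangle\ge0.
$$

*Then:*

(a) $F_i-F_{i+N}\le N\sigma_N(x_i)/\kappa$.

(b) $\|h_N\|^2/u\le\sigma_N(x_i)$.

(c) $\frac u2\|x_{i+N}-p_N\|^2+\sum_{l=1}^NB_l\le(F_i-F_{i+N})/\kappa$.

**Proof.** Dividing $f$ by $u$, we may assume $u=1$. Let $\ell\le f$ be affine, with $h=\nabla\ell$ and $e=F_i-\ell(x_i)$.

(a) Put $E=F_i-F_{i+N}$. By (3.1), $\|x_{i+N}-x_i\|^2\le NE/\kappa$. Therefore

$$
E\le e+\|h\|\sqrt{NE/\kappa}\le e+\tfrac N{2\kappa}\|h\|^2+\tfrac12E .
$$

Thus $E\le\frac N\kappa(\|h\|^2+2e/N)$, and we take the infimum over $\ell$.

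(b) Monotonicity of $\partial f$ gives $\langle h_l-h_{l+1},h_{l+1}\rangle\ge0$, so $\|h_l\|$ is nonincreasing. Since $f(p_l)-f(p_{l+1})\ge\|h_{l+1}\|^2$, we have $f(p_l)\ge f(p_N)+(N-l)\|h_N\|^2$ for $l\le N$. Moreover,

$$
f(p_l)-f(p_0)\le\langle h_l,p_l-p_0\rangle=\tfrac12\big(\|p_{l-1}-p_0\|^2-\|p_l-p_0\|^2-\|h_l\|^2\big).
$$

Sum over $l=1,\dots,N$ and put $D=\|p_N-p_0\|$. Then

$$
\tfrac{N^2}2\|h_N\|^2\le N[f(p_0)-f(p_N)]-\tfrac12D^2\le Ne+N\|h\|D-\tfrac12D^2\le Ne+\tfrac{N^2}2\|h\|^2,
$$

which proves (b).

(c) Put $v_l=x_{i+l}-p_l$. Relation (3.2) at $y=p_l$ gives

$$
B_l-\delta_{k_{i+l-1}}\le\langle v_{l-1}-v_l,v_l\rangle\le\tfrac12\big(\|v_{l-1}\|^2-\|v_l\|^2\big).
$$

Sum over $l$, using $v_0=0$ and (3.1). $\square$

In (2.5), $g^k$ is multiplied by $\hat y^k$, which may be unbounded. Isolated large values of $\delta_k$ could therefore spoil primal convergence. The next lemma excludes them. By Lem. 3.2(c), every window of steps contains a center at which the cut from the exact proximal sequence is accurate. We restart the comparison at that center with a shorter window. The resulting relative losses form a geometric series.

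**Lemma 3.3** *With $K:=6000\kappa^{-4}$, we have $\delta_{k'}\le K\delta_k$ whenever $k\le k'$.*

**Proof.** First let $k'=k_T$ be a descent iteration. For $i\le T$ put

$$
N_i=T+1-i,\qquad L_i=\lceil N_i/3\rceil,\qquad S_i=\sigma_{L_i}(x_i),\qquad N_*=48/\kappa^2 .
$$

Suppose $N_i>N_*$, and write $L=L_i$. Then $2L-1\le(2N_i+1)/3<N_i$. Parts (c) and (a) of Lem. 3.2, applied to $2L-1$ steps, give

$$
\sum_{l=L}^{2L-1}B_l\le2LS_i/\kappa^2 .
$$

Choose $l$ in this range with $B_l\le2S_i/\kappa^2$. By part (b), $\|h_l\|^2/u\le S_i$. The index $i'=i+l$ satisfies $N_i/4\le N_{i'}\le2N_i/3$, so $L_{i'}\ge N_i/12$. Using the minorant $f(p_l)+\langle h_l,\cdot-p_l\rangle$ in the definition of $S_{i'}$, we obtain

$$
S_{i'}\le\frac{\|h_l\|^2}u+\frac{2B_l}{L_{i'}}\le\Big(1+\frac{N_*}{N_i}\Big)S_i .
$$

Start at $i=j(k)$ and replace $i$ by $i'$ until $1\le N_i\le N_*$. The ratios $N_*/N_i$ that occur have sum at most $\sum_{s\ge0}(2/3)^s=3$. Also $S_{j(k)}\le\sigma_1(\hat y^k)\le2G_k\le2\delta_k$. At the final index $i$, (3.1) and Lem. 3.2(a) therefore yield

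$$
\delta_{k_T}\le\frac{F_i-F_{T+1}}\kappa\le\frac{N_*S_i}{\kappa^2}\le\frac{96\exp(3)}{\kappa^4}\,\delta_k\le\frac K3\,\delta_k .
$$

Now let $k'\ge k$ be arbitrary. If $[k,k')$ contains no descent iteration, Lem. 3.1(a) gives $\delta_{k'}\le2G_{k'}\le2G_k\le2\delta_k$. Otherwise, let $k_T$ be the last one. Then Lem. 3.1 gives $\delta_{k'}\le2G_{k_T+1}\le3\delta_{k_T}\le K\delta_k$. $\square$

Bounds for the best predicted decrease now apply to the current one. The current one also bounds the length of every earlier string of null steps. Part (c) below is classical (cf. [4]).

**Lemma 3.4** *There is a constant $c_1$ such that the following hold for all $k$, with $j=j(k)$.*

(a) $k\delta_k\le c_1(j+1)$.

(b) *If $j\ge1$, then* $\delta_k\le2K(F_{\lfloor j/2\rfloor}-F_j)/(\kappa j)$.

(c) *If $j\ge1$ and $y\in Y$, then* $F_j\le f(y)+\frac1j\big[\frac u2\|y^0-y\|^2+\frac1\kappa(F_0-F_j)\big]$.

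**Proof.** (a) All $G_l$ lie in $(0,K\delta_0]$. By Lem. 3.1(a), each null step $l$ satisfies $G_{l+1}\le G_l-c_0G_l^2$, where

$$
c_0:=\tfrac{1-\bar\kappa}2\min\{1/(K\delta_0),\,(1-\bar\kappa)u/M^2\}.
$$

Hence $1/G_{l+1}\ge1/G_l+c_0$. If the iterations $l,\dots,l+N-1$ are null steps and $l+N\le k$, it follows from Lem. 3.3 that

$$
c_0N\le1/G_{l+N}\le2/\delta_{l+N}\le2K/\delta_k .
$$

At most $j+1$ maximal strings of null steps precede $k$. Thus $k\le j+2K(j+1)/(c_0\delta_k)$, and $c_1=K\delta_0+2K/c_0$ suffices.

(b) Sum $\delta_k\le K\delta_{k_i}$ over $\lfloor j/2\rfloor\le i<j$ and use (3.1).

(c) By (3.2),

$$
F_{i+1}-f(y)\le\tfrac u2\big(\|x_i-y\|^2-\|x_{i+1}-y\|^2\big)+\delta_{k_i}. \tag{3.3}
$$

Sum over $i<j$ and use $F_j\le F_{i+1}$. $\square$

When $f^*$ is finite and not attained, we need a substitute for a minimizer. The regularization path provides one. After a linear change of time, its velocity is asymptotically a negative subgradient.

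**Lemma 3.5** *Suppose $f^*$ is finite and not attained. There exist a rational $\gamma\in(0,\frac12)$, a number $\nu\in(0,\gamma)$, a vector $z\ne0$ and a curve $r$, all depending only on $f$, such that $-\frac\gamma tr(t)\in\partial f(r(t))$ and, as $t\to\infty$,*

$$
r(t)=t^\gamma z+O(t^{\gamma-\nu}),\qquad r'(t)=\gamma t^{\gamma-1}z+O(t^{\gamma-1-\nu}), \tag{3.4}
$$

$$
f(r(t))-f^*\sim c_*t^{2\gamma-1},\qquad c_*:=\frac{\gamma^2\|z\|^2}{1-2\gamma}. \tag{3.5}
$$

**Proof.** Let $q(t)$ be the minimizer and $V(t)$ the minimum value of $f(\cdot)+\|\cdot\|^2/(2t)$. Since $V(t)\downarrow f^*$, we have $f(q(t))\to f^*$ and $\|q(t)\|^2/t\to0$. As $f$ is closed and has no minimizer, $\|q(t)\|\to\infty$.

The functions $q$ and $V$ are semialgebraic. For large $t$ they are therefore given by convergent Puiseux series in $1/t$, which may be differentiated termwise (see, e.g., [2, Ch. 3]). Let $t^\gamma z_0$ be the leading term of $q$. The preceding limits force $0<\gamma<\frac12$.

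The function $s\mapsto f(q(t))+\|q(t)\|^2/(2s)-V(s)$ is nonnegative and vanishes at $s=t$. Hence $V'(t)=-\|q(t)\|^2/(2t^2)$ for large $t$, and

$$
f(q(t))-f^*=\int_t^\infty\frac{\|q(s)\|^2}{2s^2}\,ds-\frac{\|q(t)\|^2}{2t}\sim\frac{\gamma\|z_0\|^2}{1-2\gamma}\,t^{2\gamma-1}.
$$

Take $r(t)=q(t/\gamma)$, $z=\gamma^{-\gamma}z_0$ and a sufficiently small $\nu>0$. The inclusion is the optimality condition for $q(t/\gamma)$. $\square$

**Lemma 3.6** *In the setting of Lem. 3.5, $j(k)\to\infty$ and $x_j=r(j/u)+O(j^{\gamma-\nu})$.*

**Proof.** If $j(k)$ were bounded, Lem. 3.4(a) would give $\delta_k\to0$, and the last center would minimize $f$ by (2.4). So $j(k)\to\infty$.

Put $r_j=r(j/u)$. The inclusion in Lem. 3.5 says that $r_j=\operatorname{prox}((1-\gamma/j)r_j)$. By (3.4), $(1-\gamma/j)r_j-r_{j-1}=O(j^{\gamma-1-\nu})$. Let $p_j$ be the exact proximal sequence starting at $x_0$. Nonexpansiveness gives

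$$
\|p_j-r_j\|\le\|p_{j-1}-r_{j-1}\|+O(j^{\gamma-1-\nu}),
$$

so $\|p_j-r_j\|=O(j^{\gamma-\nu})$. Finally, $\|x_j-p_j\|^2\le2(F_0-f^*)/(u\kappa)$ by Lem. 3.2(c). $\square$

These lemmas yield the following strengthening of [12, Thm 3.6]. For exact proximal steps, the leading term in part (c) goes back to Pazy [19].

**Theorem 3.7** *Consider any infinite run of Algorithm 2.1. Write $j=j(k)$ and $t=j/u$, and let $k\to\infty$.*

(a) *If $\operatorname{Argmin}f\ne\emptyset$, then $\hat y^k\to\bar y\in\operatorname{Argmin}f$, $\delta_k=o(k^{-2/3})$, and*

$$
f(\hat y^k)-f^*,\quad|\langle C,W^{k+1}\rangle-f^*|,\quad\rho(W^{k+1})\ =\ o(k^{-1/3}).
$$

(b) *Suppose $f^*$ is finite and not attained. Let $\gamma$ and $z$ be as in Lem. 3.5, and let $d$ be the singularity degree. Then $\hat y^k=t^\gamma z+o(t^\gamma)$ and*

$$
f(\hat y^k)-f^*\sim\frac{\gamma^2\|z\|^2}{1-2\gamma}\,t^{2\gamma-1},\qquad
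\langle C,W^{k+1}\rangle-f^*\sim\frac{\gamma(1-\gamma)\|z\|^2}{1-2\gamma}\,t^{2\gamma-1}, \tag{3.6}
$$

$$
\rho(W^{k+1})\asymp t^{\gamma-1},\qquad\delta_k\asymp t^{2\gamma-2},\qquad k=O(j^{3-2\gamma}), \tag{3.7}
$$

$$
\gamma\le\gamma_d:=\frac{2^d-1}{2^{d+1}-1}. \tag{3.8}
$$

(c) *Suppose $f^*=-\infty$. Let $-z$ be the element of least norm in $\Gamma:=\{b-\eta-\mathcal AW:W\in\mathcal W,\ \eta\in Y^*\}$. Then $z\ne0$, $j\asymp k$, and*

$$
\hat y^k=tz+O(\sqrt t),\qquad f(\hat y^k)=-t\|z\|^2+O(\sqrt t).
$$

*In particular, if (P) is feasible, then (1.1) holds and the distance from $W^k$ to the solution set of (P) tends to zero.*

**Proof.** (a) If $j$ is bounded, then $\delta_k=O(1/k)$ by Lem. 3.4(a), and the last center is a minimizer by (2.4).

Suppose $j\to\infty$. Lem. 3.4(c) gives $F_j-f^*=O(1/j)$. By (3.3) and (3.1), the squared distance from $x_j$ to any minimizer increases by at most summable amounts. As in [12, Lem. 3.5], the sequence is thus bounded and converges to one of its cluster points $\bar y\in\operatorname{Argmin}f$. Lem. 3.4(b) gives $\delta_k=O(j^{-2})$. Now (2.4) at $\bar y$ improves the first estimate to $F_j-f^*=o(1/j)$, and so $\delta_k=o(j^{-2})$. By Lem. 3.4(a),

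$$
\delta_k^3\le\delta_k\,c_1^2(j+1)^2/k^2=o(k^{-2}).
$$

In both cases the error bounds follow from (2.4) and (2.5).

(b) The formula for $\hat y^k=x_j$ follows from Lem. 3.6. Taking $y=r(t)$ in Lem. 3.4(c) gives $F_j-f^*=O(t^{2\gamma-1})$. By Lem. 3.4(b),

$$
e_k\le\delta_k=O(t^{2\gamma-2}),\qquad\|g^k\|=O(t^{\gamma-1}). \tag{3.9}
$$

The subgradient inequality at $r(t)$ and (2.4) give

$$
-\tfrac\gamma t\langle r(t),x_j-r(t)\rangle\le F_j-f(r(t))\le e_k+\langle g^k,x_j-r(t)\rangle .
$$

Both bounds are $o(t^{2\gamma-1})$, so (3.5) yields the first relation of (3.6).

For the second relation we determine $\langle g^k,x_j\rangle$. Fix $s>0$. Then $r(st)-x_j=(s^\gamma-1)x_j+o(t^\gamma)$. Inserting $y=r(st)$ in (2.4) and using (3.9), we find

$$
(s^\gamma-1)\,t^{1-2\gamma}\langle g^k,x_j\rangle\le c_*(s^{2\gamma-1}-1)+o(1).
$$

Divide by $s^\gamma-1$ and let $k\to\infty$. Letting $s\downarrow1$ then bounds the upper limit, and letting $s\uparrow1$ bounds the lower limit. The bounds coincide, so

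$$
t^{1-2\gamma}\langle g^k,\hat y^k\rangle\to c_*\frac{2\gamma-1}\gamma=-\gamma\|z\|^2. \tag{3.10}
$$

By (2.5), $\langle C,W^{k+1}\rangle-f(\hat y^k)\sim\gamma\|z\|^2t^{2\gamma-1}$, which completes (3.6).

Next, (2.1) at $y=\hat y^k$ gives $\rho(W^{k+1})\ge(\gamma\|z\|+o(1))t^{\gamma-1}$. With (2.5) and (3.9), this proves the first two relations of (3.7). The third follows from Lem. 3.4(a).

Finally, (2.6) implies $\langle C,W\rangle-f^*\le c\|C\|\rho(W)^{2^{-d}}$ on $\mathcal W$. Substituting (3.6) and (3.7) gives $1-2\gamma\ge2^{-d}(1-\gamma)$, which is (3.8).

(c) The set $\Gamma$ is closed and convex, and $0\notin\Gamma$ because (P) is infeasible. Thus $\delta_k\ge\|z\|^2/u>0$, and Lem. 3.4(a) gives $j\asymp k$. Since $-z\in\Gamma$ and $\langle g,z\rangle\le-\|z\|^2$ for all $g\in\Gamma$,

$$
f(y)\ge\lambda_{\min}(C)-\langle z,y\rangle\quad\forall y,\qquad f(sz)\le\lambda_{\max}(C)-s\|z\|^2\quad\forall s\ge0 .
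$$

Put $v_i=x_i-iz/u$. These inequalities and (3.2) at $y=(i+1)z/u$ yield

$$
u\langle v_i-v_{i+1},v_{i+1}\rangle\ge\lambda_{\min}(C)-\lambda_{\max}(C)-K\delta_0 .
$$

Hence $\|v_{i+1}\|^2-\|v_i\|^2$ is bounded above, and $\|v_j\|=O(\sqrt j)$. The formula for the values follows because $f$ is Lipschitz on $Y$.

It remains to derive (1.1). In case (b), the objective errors are $O(k^{-(1-2\gamma)/(3-2\gamma)})$ and the residual is $O(k^{-(1-\gamma)/(3-2\gamma)})$. Both fractions decrease in $\gamma$. At $\gamma_d$ they equal $1/(2^{d+2}-1)$ and $2^d/(2^{d+2}-1)$. These numbers are at most $\frac13$, so (1.1) also holds in case (a). The last assertion follows from compactness of $\mathcal W$. $\square$

## 4 Sharpness

Relations (3.6) and (3.7) give the exact order of the errors in terms of $j$. To show that (1.1) is sharp, we need an instance with $\gamma=\gamma_d$ and a run with $k\asymp j^{3-2\gamma}$. Throughout this section $\mathcal I=\emptyset$ and $u=1$. Other weights are covered by scaling the data.

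### 4.1 Slow descent steps

We use a chain of constraints of the kind known from [22]. For $d\ge1$ and $\xi\in\mathbb R^d$, put $\xi_0:=1$. Let $H(\xi)\in\mathcal S^{d+1}$, indexed by $0,\dots,d$, have the entries

$$
H_{0i}=H_{i0}=\xi_{i-1},\qquad H_{ii}=-\xi_i\qquad(i=1,\dots,d),
$$

and zeros elsewhere. Put $f_0(\xi):=\lambda_{\max}(H(\xi))$. The associated primal problem is

$$
\max\ 2W_{01}\quad\text{s.t.}\quad W_{ii}=2W_{0,i+1}\ \ (1\le i<d),\quad W_{dd}=0,\quad W\in\mathcal W .
$$

Let $p_j$ be an exact proximal sequence for $f_0$, and put $a_j:=\|p_{j-1}-p_j\|$.

**Lemma 4.1** *The infimum of $f_0$ is zero and is not attained, and the exponent of $f_0$ is $\gamma=\gamma_d$. For large $j$, $f_0$ is $C^2$ on the unit ball about $p_j$, and the supremum of $\|\nabla^2f_0\|$ over this ball tends to zero. Moreover, $a_j\asymp j^{\gamma-1}$ and $a_{j+1}/a_j\to1$.*

**Proof.** The constraints force rows $d,d-1,\dots,1$ of $W$ to vanish, one per facial reduction step. The only feasible matrix is $E_0:=\operatorname{Diag}(1,0,\dots,0)$. Thus $\inf f_0=0$ and the singularity degree is at most $d$. The leading $2\times2$ block of $H$ has determinant $-1$, so $f_0>0$. By (3.8), $\gamma\le\gamma_d$.

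For small $s>0$ let $v_0=1$, $v_1=s$, $v_{i+1}=v_i^2/2$ for $1\le i<d$, and $W=vv^T/\|v\|^2$. Then $2W_{01}\asymp s$ and $\rho(W)\asymp s^{2^d}$. Apply (2.1) at $y=r(t)$ with $t^{\gamma-1}=s^{2^d}$. This gives $s=O(s^{2^d(1-2\gamma)/(1-\gamma)})$, and hence $\gamma\ge\gamma_d$.

The sequence $p_j$ is the run of Algorithm 2.1 with $\widehat{\mathcal W}^k\equiv\mathcal W$. Thm 3.7(b) therefore gives $f_0(p_j)\to0$ and $a_j\asymp j^{\gamma-1}$.

For $\lambda=f_0(\xi)$, the $2\times2$ minors of $\lambda I-H(\xi)\succeq0$ give $\lambda(\lambda+\xi_i)\ge\xi_{i-1}^2$. By induction on $i$, every coordinate of $p_j$ tends to $+\infty$. By interlacing, the gap between the two largest eigenvalues of $H(\xi)$ is at least $\min_{i\ge1}\xi_i$. The second-order perturbation formula for a simple eigenvalue now gives $\|\nabla^2f_0(\xi)\|=O(1/\min_{i\ge1}\xi_i)$ on the balls in question. Since $\nabla f_0(p_j)=p_{j-1}-p_j$, it follows that $|a_{j+1}-a_j|=o(a_{j+1})$. $\square$

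### 4.2 Long strings of null steps

We add three variables. In two of them the centers will rotate about the origin, so that the aggregate cut is out of date after each descent step. The third gives every new cut a large gradient, so that the aggregate is corrected slowly. For $y=(\xi,w,s)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$ let

$$
f(y)=f_0(\xi)+\varphi(w)+|s|,\qquad
\varphi(w):=\sqrt{1+\|w\|^2}-1=\lambda_{\max}\begin{pmatrix}0&w^T\\w&-2I_2\end{pmatrix}. \tag{4.1}
$$

Since $|s|=\lambda_{\max}(\operatorname{Diag}(s,-s))$, the function $f$ is the maximum eigenvalue of a Kronecker sum of order $6(d+1)$. A matrix $W_1\otimes W_2\otimes W_3$ produces the sum of the cuts of its factors. In particular, the sum of a tangent of $f_0$, a tangent of $\varphi$ and a function $\tau s$ with $|\tau|\le1$ is a cut. We describe the models by their cuts.

The regularization path of $f$ is that of $f_0$ with $w=0$ and $s=0$ appended, so $\gamma=\gamma_d$. The same $d$ facial reduction steps restrict $W$ to the form $E_0\otimes W'$, and $W'=I_6/6$ is feasible. Together with (3.8), this shows that the singularity degree is exactly $d$.

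**Theorem 4.2** *For every $d\ge1$ and $\kappa\in(0,1)$, Algorithm 2.1 has a run on (4.1) with exact eigenvector evaluations, in which each model is the convex hull of at most three matrices, and*

$$
f(\hat y^k)-f^*\asymp\langle C,W^k\rangle-f^*\asymp k^{-1/(2^{d+2}-1)},\qquad\rho(W^k)\asymp k^{-2^d/(2^{d+2}-1)}.
$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Let $\omega=\exp(\mathrm i\pi/3)$, so that $\omega+\bar\omega=1$. Put $\beta=1+\kappa/2$, and define $\mu>0$ by $(1-\kappa)/\mu^2=\kappa(11/4+\kappa/2)$. Then

$$
\kappa(\tfrac32+\beta)<\frac{1-\kappa}{\mu^2}<1-\beta+\kappa(\tfrac52+\beta). \tag{4.2}
$$

*The run.* We number the centers from a large index $j_0$. They will be

$$
x_j=(p_j,w_j,s_j),\qquad w_j=\mu a_j\omega^j,\qquad s_j=\pm\beta\mu^2a_j^2 .
$$

The signs of $s_{j_0-1}$ and $s_{j_0}$ are arbitrary, and the others are specified below. Let $\ell_j^*$ be the sum of the tangent of $f_0$ at $p_{j+1}$, the tangent of $\varphi$ with gradient $w_j-w_{j+1}$, and $(s_j-s_{j+1})s$. Thus $x_j-\nabla\ell_j^*=x_{j+1}$. Every evaluation returns a supporting cut with $s$-slope $\pm1$.

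Stage $j$ starts at the center $x_j$ with the model spanned by $\ell_{j-1}^*$ and the supporting cut at $x_j$. It first performs $n_j=\lfloor c/a_j^2\rfloor$ iterations, where $c>0$ is a small constant. After each of them the model is spanned by the aggregate $\ell_k$ and the new cut. After the last one we also add $\ell_j^*$, choosing the sign of $s_{j+1}$ opposite to the $s$-slope of the last new cut.

We claim that, for small $c$ and large $j_0$, the $n_j$ iterations are null steps and the next one is a descent step to $x_{j+1}$.

*Local coordinates.* Write $a=a_j$ and $w=\mu a\omega^j\zeta$. Consider the region $\|\xi-p_j\|\le2a$, $|\zeta|\le2$. All $o(\cdot)$ terms below are uniform in this region as $j\to\infty$, and all $O(\cdot)$ constants are independent of $c$ and $j$.

Let $\bar\ell$ be the tangent of $f_0$ at $p_j$. By Lem. 4.1, $f_0$ and its tangents at points of the region differ from $\bar\ell$ there by $o(a^2)$ in value and $o(a)$ in gradient. Further, $\varphi=\mu^2a^2(\frac12|\zeta|^2+o(1))$. The tangent of $\varphi$ at $\zeta'$ has $w$-gradient $\mu a\omega^j(\zeta'+o(1))$ and value

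$$
\mu^2a^2(\Lambda_{\zeta'}(\zeta)+o(1)),\qquad\Lambda_{\zeta'}(\zeta):=\langle\zeta',\zeta\rangle-\tfrac12|\zeta'|^2 .
$$

The center $x_j$ has $\zeta=1$. Up to $o(1)$, the point $x_{j+1}$ has $\zeta=\omega$, the cut $\ell_{j-1}^*$ has $\zeta'=\bar\omega-1=-\omega$, and $\ell_j^*$ has $\zeta'=1-\omega=\bar\omega$.

*The aggregate changes slowly.* We show by induction that each of the $n_j$ iterations gives the new cut a weight $O(a^2)$, and that its trial point satisfies

$$
\xi=p_j-\nabla f_0(p_j)+o(a),\qquad\zeta=1+\omega+O(c)+o(1),\qquad s=O(a^2). \tag{4.3}
$$

Since $|1+\omega|=\sqrt3$, such points lie in the region when $c$ is small and $j$ is large.

Let $\ell$ be the old aggregate, and let $y^\circ=x_j-\nabla\ell$ have last coordinate $s^\circ$. Let $\ell_S$ be the new cut, with $s$-slope $\tau=\pm1$. In the first iteration $s^\circ=2s_j-s_{j-1}=O(a^2)$, and later $s^\circ=O(a^2)$ by induction. So $\ell$ has $s$-slope $s_j-s^\circ=O(a^2)$, and

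$$
\|\nabla\ell_S-\nabla\ell\|^2=1+O(a^2),\qquad\ell_S(y^\circ)-\ell(y^\circ)=\tau s^\circ+Q+O(a^4).
$$

Here $Q$ is the contribution of $(\xi,w)$. It satisfies $|Q|\le c_2a^2$, where $c_2$ depends only on $\mu$. By (2.2), the weight of $\ell_S$ is

$$
\alpha=\max\{0,\tau s^\circ+Q\}+O(a^4),
$$

and the new trial point has last coordinate $s^\circ-\alpha\tau+O(a^4)$.

In the first iteration both quantities are $O(a^2)$. In later iterations $\ell_S$ supports $f$ at $y^\circ$, so $\tau s^\circ=|s^\circ|$ and $Q\ge0$. The new last coordinate is then $-\tau Q+O(a^4)$, whose modulus is at most $(c_2+1)a^2$ for large $j$. Thus the constants do not grow during the induction.

After at most $n_j$ iterations, $\ell_{j-1}^*$ still has weight $1-O(c)$ in the aggregate. All other contributing cuts were generated in the region. This gives (4.3) and completes the induction.

*The null steps.* We have $f(x_j)=f_0(p_j)+\mu^2a^2(\frac12+\beta+o(1))$ and $\Lambda_{-\omega}(1+\omega)=-2$. At a trial point $y$ satisfying (4.3), therefore,

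$$
\begin{aligned}
f(x_j)-f(y)&\le a^2\big[1+\mu^2(\beta-1)+O(c)+o(1)\big],\\
\delta_k&=a^2\big[1+\mu^2(\tfrac52+\beta)+O(c)+o(1)\big].
\end{aligned}
$$

By the second inequality of (4.2), $f(x_j)-f(y)<\kappa\delta_k$. So a null step is made.

*The descent step.* Evaluate the three cuts of the enlarged model at $x_{j+1}$, subtract $\bar\ell(p_{j+1})$, and divide by $\mu^2a^2$. Up to $O(c)+o(1)$, the results for $\ell_j^*$, the aggregate and the last new cut are, respectively,

$$
\Lambda_{\bar\omega}(\omega)=-1,\qquad\Lambda_{-\omega}(\omega)=-\tfrac32,\qquad\Lambda_{1+\omega}(\omega)-\beta=-\beta .
$$

Since $\beta>1$, the cut $\ell_j^*$ is strictly the largest at $x_{j+1}=x_j-\nabla\ell_j^*$. By (2.2) it is the unique maximizer of $\psi_k$ over the model, so the trial point is $x_{j+1}$. There,

$$
f(x_j)-f(x_{j+1})=a^2(1+o(1)),\qquad\delta_k=a^2\big[1+\mu^2(\tfrac32+\beta)+o(1)\big].
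$$

By the first inequality of (4.2), the descent test is passed. The next model is spanned by $\ell_j^*$ and the supporting cut at $x_{j+1}$, as stage $j+1$ requires. This proves the claim.

Stage $j$ has $n_j+1\asymp j^{2-2\gamma}$ iterations, so $k\asymp j(k)^{3-2\gamma}$. Substituting this and $\gamma=\gamma_d$ in (3.6) and (3.7) finishes the proof. $\square$

**Remark 4.3** The construction uses the freedom in Step 3, which is also granted in [12, Thm 3.6]. It does not show that the particular update of [12, §5] is equally slow. However, since $j\le k$, (3.6) shows that in case (b) no choice of models makes the dual error decay faster than order $k^{2\gamma-1}$. We do not claim sharpness for $d=0$, and the variable weights of [12, §4.2] are not covered.

## 5 Practical consequences

### 5.1 Estimating the error

The stopping test of [12] is based on $\delta_k$. In case (b) of Thm 3.7 we have $f(\hat y^k)-f^*\asymp j\delta_k$, so $\delta_k$ understates the error by a factor proportional to the number of descent steps. An asymptotically exact estimate is available from quantities that the method already computes. By (3.6) and (3.10),

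$$
\hat\gamma_k:=-\frac{j\,\langle g^k,\hat y^k\rangle}{u\|\hat y^k\|^2}\to\gamma,\qquad
f(\hat y^k)-f^*\sim-\frac{\hat\gamma_k}{1-2\hat\gamma_k}\langle g^k,\hat y^k\rangle .
$$

### 5.2 Facial reduction

In case (b), the limit direction identifies a reason for the failure of strict feasibility. Clearly $z\in Y$. Dividing $f(\hat y^k)$ by $t^\gamma$ and passing to the limit gives $\lambda_{\max}(-\mathcal A^Tz)+\langle b,z\rangle=0$. Hence $Z:=\mathcal A^Tz-\langle b,z\rangle I\succeq0$. Every feasible $W$ satisfies

$$
\langle Z,W\rangle+\langle z,b-\mathcal AW\rangle=0,
$$

and both terms are nonnegative. Thus $ZW=0$, and each inequality with $z_i>0$ is active on all of $\mathcal F$.

This certificate is nontrivial. If $Z=0$ and $z_{\mathcal I}=0$, then $f$ would be invariant under translations along $z$. The regularization path would then be orthogonal to $z$, contrary to (3.4).

### 5.3 Graph equipartition

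The basic equipartition relaxation has the constraints $\operatorname{diag}(W)=\mathbf 1/n$ and $\langle\mathbf 1\mathbf 1^T,W\rangle=0$, where $\mathbf 1$ is the vector of ones. It has no positive definite feasible point. One facial reduction step restricts the range of $W$ to $\mathbf 1^\perp$, on which the feasible matrix $(I-\mathbf 1\mathbf 1^T/n)/(n-1)$ is positive definite. So $d=1$. For every cost matrix, and without preprocessing, the objective errors are $O(k^{-1/7})$ and the residual is $O(k^{-2/7})$.

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal W$, $\widehat{\mathcal W}^k$ | unit-trace positive semidefinite matrices, model set |
| $Y$, $Y^*$ | domain of $f$, its dual cone |
| $\rho(W)$, $d$ | primal residual, singularity degree |
| $f_{W,\eta}$, $\psi_k$ | cut, dual function of the subproblem |
| $\ell_k$, $g^k$, $e_k$ | aggregate cut, its gradient, its error at $\hat y^k$ |
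| $\delta_k$, $G_k$ | predicted decrease, subproblem gap (v. (2.3)) |
| $k_i$, $j(k)$ | descent iterations, their number before $k$ |
| $x_j$, $F_j$ | center after $j$ descent steps, its value |
| $\sigma_N(x)$ | squared slope on the scale of $N$ steps |
| $K$ | constant of Lem. 3.3 |
| $r(t)$, $\gamma$, $z$ | rescaled regularization path, its exponent and leading coefficient |
| $\gamma_d$ | $(2^d-1)/(2^{d+1}-1)$ |
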